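# Stochastic Separability by Sparse Hyperplanes and the Price of Explainability

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is called explainable when a decision tree with one leaf per cluster produces it. If every node reads one feature, this requirement can raise the optimal $k$-means cost by a factor of order $k$, and the optimal $k$-medians cost by a factor of order $\log k$. Whether hyperplanes involving a few features lower this price has remained open.

This paper answers the question for trees whose nodes read $q$ features. There are two main contributions.

1. For clusters whose centers have bounded aspect ratio, the $k$-means price is $1+k/2^{\Theta(q)}$, up to polylogarithmic factors. Hence $\Theta(\log k)$ features per node are necessary and sufficient for a polylogarithmic price. The upper bound uses a two-layer concentration argument that needs only the total variance of the clusters.

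2. For general data, a few features do not help. The $k$-means price is $k^{1-o(1)}$ for every $q=o(\log k)$, and the $k$-medians price is $\Theta(\log k)$ for every $q=o(\log k/\log\log k)$. Even unrestricted hyperplanes have $k$-means price at least $k^{1/3-o(1)}$, which is tight in dimension three.

## 1 Introduction

High dimension often makes linear separation easy. Gorban and Tyukin [2] showed that each point of a large random sample can typically be cut off from the others by a hyperplane. Zhang [1] considered classes in place of points. There, a class of bounded total variance concentrates under a random projection, and two classes are separated when the projection is also *non-singular*, meaning that it keeps their means apart. The analysis has two layers, one for the data and one for the direction, joined by the law of total expectation.

Such discriminants involve every coordinate and are hard to interpret. Dasgupta, Frost, Moshkovitz and Rashtchian [3] therefore proposed to describe $k$ clusters by a decision tree with $k$ leaves, each node comparing one coordinate with a threshold. The worst ratio between the cost of the best tree and the unconstrained optimum is the *price of explainability*.

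For one feature per node, this price is nearly determined. Makarychev and Shan [4], Gamlath, Jia, Polak and Svensson [5], and Esfandiari, Mirrokni and Narayanan [6] showed that it is $k$ up to logarithmic factors for $k$-means, with a lower bound $\Omega(k)$ in [5, 6]. Gupta, Pittu, Svensson and Yuan [7] proved the upper bounds $O(k\log\log k)$ for $k$-means and $O(\log k)$, with the optimal leading constant, for $k$-medians in $\ell_1$. Charikar and Hu [8] proved the $k$-means upper bound $k^{1-2/d}\,\mathrm{poly}(d\log k)$ in dimension $d\ge2$.

Gamlath et al. suggested relaxing the model to hyperplanes in a small number of dimensions. Such sparse oblique trees are used in practice [9]. The known lower bounds analyze one coordinate at a time, and to our knowledge no growing lower bound was known even for two features per node.

To state our results, call a binary tree with at most $k$ leaves a *$q$-tree* if each internal node tests $\langle w,x\rangle\le\theta$, where $w$ has at most $q$ nonzero entries. Its cost on a finite multiset $X\subset\mathbb R^d$ is the sum over leaves of $\min_z\sum_{x\text{ in the leaf}}\|x-z\|^2$. Let $P_q(k)$ be the supremum, over all $d$ and all $X$ with positive optimal $k$-means cost, of the least $q$-tree cost divided by that optimum.

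The *aspect ratio* of a set of centers is its largest pairwise distance divided by its smallest. Let $P_q(k,\Phi)$ be the same supremum over data having optimal centers of aspect ratio at most $\Phi$. For every $\Phi\ge4$ we prove

$$
\frac{c\,k}{17^q(\log\log k)^2}\ \le\ P_q(k,\Phi)\ \le\ C\,\Phi^6\log^3k\,\Big(1+k\,e^{-q/(96\Phi^2)}\Big). \tag{1}
$$

Since $P_q(k,4)\le P_q(k)\le P_1(k)=O(k\log\log k)$, the lower bound also determines $P_q(k)$ within a factor $O((\log\log k)^3)$ for every fixed $q$. We further treat $k$-medians and unrestricted hyperplanes.

The upper bound follows the plan of [1]: concentration from total variance, then non-singularity, then separation. We need both properties quantitatively and for $k$ sparse directions at once, so we prove them afresh. The lower bounds construct data on which quantitative non-singularity fails.

Throughout, $k\ge16$, the norm $\|\cdot\|$ is Euclidean, and $c,C$ are positive absolute constants that may change between occurrences.

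## 2 Projection Measure Concentration along Sparse Directions

Let $\mu_1,\dots,\mu_k\in\mathbb R^d$ have pairwise distances in $[1,\Phi]$. Translate so that $\mu_1=0$, which gives $\|\mu_j\|\le\Phi$. Fix an integer $q\ge1$ and put

$$
\lambda=\frac{q}{2\Phi^2},\qquad \gamma=\frac{\lambda}{24},\qquad J=1+5k\,e^{-\gamma/2}.
$$

Let $\Pi$ be a Poisson process of pairs $(i,\theta)$, with $1\le i\le d$ and $0<|\theta|\le\Phi$, having intensity $\lambda|\theta|\,d\theta$ for each $i$. A pair is *active at $x$* if $x_i/\theta>1$. Define

$$
\Psi(x)=\sum_{(i,\theta)\in\Pi}\Big(\frac{x_i}{\theta}-1\Big)_+,\qquad
w_j=\sum_{(i,\theta)\in\Pi\text{ active at }\mu_j}\frac{e_i}{\theta}.
$$

Let $N_j$ be the number of pairs active at $\mu_j$. Then $w_j$ has at most $N_j$ nonzero entries.

We have $\mathbb E w_j=\lambda\mu_j$, so $w_j$ is a canonical direction plus noise, as in [1]. The sampling is in the spirit of Maurey's method [10]. Its additional property is that all the $w_j$ are subgradients of one convex function $\Psi$. For a displacement $\xi\in\mathbb R^d$, write

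$$
\eta(\xi)=\max\{|\langle w_j,\xi\rangle|:\ N_j\le q\}.
$$

The maximum is over a nonempty set because $N_1=0$.

**Theorem 1 (Sparse Projection Concentration).** *Let $\xi$ be a random vector independent of $\Pi$, with $\mathbb E\|\xi\|^2\le\sigma^2$. For every $t>0$,*

$$
\Pr(\eta(\xi)>t)\le\frac{\lambda q^2\sigma^2}{t^2}. \tag{2}
$$

*Consequently, for $\delta\in(0,1)$, with probability at least $1-\delta$ over $\Pi$ we have $\Pr(\eta(\xi)>t\mid\Pi)\le\lambda q^2\sigma^2/(\delta t^2)$.*

**Proof:** Fix $\xi$. If $\eta(\xi)>t$, then a sum of at most $q$ terms $\xi_i/\theta$ exceeds $t$ in absolute value. Hence some pair of $\Pi$ satisfies $|\theta|<q|\xi_i|/t$. The expected number of such pairs is at most

$$
\sum_i\lambda\int_{|\theta|<q|\xi_i|/t}|\theta|\,d\theta=\frac{\lambda q^2\|\xi\|^2}{t^2}.
$$

Averaging over $\xi$ gives (2). Markov's inequality applied to the conditional probability gives the second statement. $\square$

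This bound covers all usable directions at once and depends on neither $k$ nor $d$. It does not require independent components.

We next study the projected centers. Define the Bregman divergence

$$
B_{jl}=\Psi(\mu_l)-\Psi(\mu_j)-\langle w_j,\mu_l-\mu_j\rangle .
$$

**Lemma 1.** *For $j\ne l$, we have $\Pr(N_j>q)\le e^{-\gamma}$ and $\Pr(B_{jl}<\gamma)\le e^{-\gamma}$.*

**Proof:** The variable $N_j$ is Poisson with mean $\lambda\|\mu_j\|^2/2\le q/4$. Therefore

$$
\Pr(N_j>q)\le e^{-q}\,\mathbb E e^{N_j}\le e^{-q+(e-1)q/4}\le e^{-\gamma}.
$$

Fix a coordinate $i$, and put $a=\mu_{j,i}$ and $b=\mu_{l,i}$. Each pair $(i,\theta)$ contributes a nonnegative amount to $B_{jl}$, by convexity. If $\theta$ lies in the open interval $I$ between $a$ and $b$, the pair is active at exactly one of the two centers and contributes $|b-\theta|/|\theta|$.

The subset of $I$ on which $\min(|b-\theta|,|\theta|)\le s$ has length at most $3s$. Using $1-e^{-u}\ge\frac12\min(u,1)$, we obtain

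$$
\int_I\big(1-e^{-|b-\theta|/|\theta|}\big)|\theta|\,d\theta
\ge\frac12\int_0^\infty(|a-b|-3s)_+\,ds=\frac{(a-b)^2}{12}.
$$

The Laplace formula for Poisson processes now gives

$$
\mathbb E e^{-B_{jl}}\le e^{-\lambda\|\mu_j-\mu_l\|^2/12}\le e^{-2\gamma}.
$$

Markov's inequality finishes the proof. $\square$

**Theorem 2 (Simultaneous Non-singularity).** *With probability at least $1/2$, every $S\subset\{1,\dots,k\}$ with $|S|>J$ contains an index $j$ such that $N_j\le q$ and*

$$
\langle w_j,\mu_j-\mu_l\rangle\ge\gamma\quad\text{for all but at most }J\text{ indices }l\in S. \tag{3}
$$

**Proof:** Call $j$ *regular* if $N_j\le q$ and at most $ke^{-\gamma/2}$ indices $l\ne j$ satisfy $B_{jl}<\gamma$. By Lemma 1 and Markov's inequality, each index is irregular with probability at most $2e^{-\gamma/2}$. With probability at least $1/2$, there are therefore at most $4ke^{-\gamma/2}$ irregular indices.

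On this event, any $S$ with $|S|>J$ contains a regular index. Choose a regular $j\in S$ maximizing $\Psi(\mu_j)$. For every regular $l\in S$,

$$
\langle w_j,\mu_j-\mu_l\rangle=B_{jl}+\Psi(\mu_j)-\Psi(\mu_l)\ge B_{jl}.
$$

The only possible exceptions to (3) are $j$, the irregular indices, and the indices $l\neq j$ with $B_{jl}<\gamma$. There are at most $J$ of these. $\square$

With $\Psi(x)=\|x\|^2$, this choice cuts off the outermost point, as in stochastic separation [2]. The random function $\Psi$ retains that argument and makes the directions sparse.

## 3 Stochastic Separability by Sparse Hyperplane Trees

We now combine the two properties. Let $X$ be divided into classes $X_1,\dots,X_k$ attached to the centers above. For $x\in X_l$, put $\xi_x=x-\mu_l$, and let

$$
V=\sum_{x\in X}\|\xi_x\|^2
$$

be the total variance about the centers. A point of $X_l$ is *misplaced* if it reaches a different leaf from $\mu_l$.

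Small groups of centers will be handled by coordinate cuts. The following lemma uses the oblivious sampling idea of [5].

**Lemma 2.** *For any $m$ of the centers, there is a random $1$-tree with one of them in each of its $m$ leaves, such that each point $x$ of their classes is misplaced with probability at most $8m(1+\ln m)\|\xi_x\|^2$.*

**Proof:** Assume $m\ge2$. In each coordinate, consider the gaps between consecutive distinct values of the $m$ centers. Let $G$ be the sum of the squared lengths of all gaps. Draw gaps independently, giving a gap of length $g$ probability $g^2/G$. Apply its midpoint cut at every current leaf where it separates centers. Let $N$ be the number of draws until all centers are separated.

By Cauchy–Schwarz, one draw separates any given pair of centers with probability at least $p=1/(mG)$. In particular $p\le1$. Thus $\Pr(N>n)\le m^2e^{-pn}$, and $\mathbb EN\le2(1+\ln m)/p$.

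The gaps in coordinate $i$ whose midpoints separate $x$ from its center have total length at most $2|\xi_{x,i}|$. One draw therefore separates them with probability at most $4\|\xi_x\|^2/G$. Since $N$ is a stopping time, Wald's identity gives the claim. $\square$

**Theorem 3 (Sparse Separability Theorem).** *There is a $q$-tree with exactly one center in each leaf that misplaces at most $Cq\Phi^2J(\log k)^2\,V$ points.*

**Proof:** Set $L=\lceil\log_2(2k)\rceil$, $h=\gamma/(3L)$ and $a=h/(4J)$. Define

$$
\varphi(x)=\frac{\eta(\xi_x)}{h}\,\mathbf 1\{\eta(\xi_x)>a\},\qquad U=\sum_{x\in X}\varphi(x).
$$

Integrating (2) gives $\mathbb E\varphi(x)\le2\lambda q^2\|\xi_x\|^2/(ah)$. Hence $\mathbb EU\le Cq\Phi^2JL^2V$. The event $U\le3\mathbb EU$ has probability at least $2/3$. We may therefore fix $\Pi$ for which both this event and the conclusion of Theorem 2 hold.

Give center $l$ the weight

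$$
u_l=\frac Uk+\sum_{x\in X_l}\varphi(x),
$$

so that the weights sum to $2U$. Start with $S=\{1,\dots,k\}$. While $|S|>J$, take $j$ from Theorem 2 and write $D_l=\langle w_j,\mu_j-\mu_l\rangle$.

We choose a threshold by region growing [11]. For $0\le s\le L$, let $A_s$ be the total weight of the indices $l\in S$ with $D_l\le3sh$. Since $A_0\ge U/k$ and $A_L\le2U$, some $s<L$ satisfies $A_{s+1}\le2A_s$.

From the interval $((3s+1)h,(3s+2)h)$, delete all points within distance $a$ of some $D_l$ with $l\in S$. Only the at most $J$ indices with $D_l<\gamma$ delete anything, so length at least $h/2$ remains. Choose $\tau$ uniformly from the remainder and use the test

$$
\langle w_j,\mu_j-x\rangle\le\tau. \tag{4}
$$

This test has at most $q$ nonzero coefficients. It accepts between $1$ and $J$ centers of $S$, including all those counted by $A_s$. It rejects at least one center.

Consider $x\in X_l$ with $l\in S$ and $\eta(\xi_x)<h$. The test separates $x$ from $\mu_l$ only if $|\tau-D_l|\le\eta(\xi_x)$. This requires $3sh<D_l<(3s+3)h$ and $\eta(\xi_x)>a$, and it has probability at most $4\varphi(x)$. We can thus fix $\tau$ so that at most

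$$
4(A_{s+1}-A_s)\le4A_s
$$

such points are separated from their centers. Remove the accepted centers from $S$ and continue on the rejected side.

Each step is charged to the weight that it removes, so all steps together separate at most $8U$ points with $\eta(\xi_x)<h$. There are at most $U$ other points, because each has $\varphi(x)\ge1$.

Every resulting cell contains between $1$ and $\min(J,k)$ centers. Applying Lemma 2 in each cell misplaces at most $8J(1+\ln k)V$ further points in expectation. Some realization therefore has the stated bound. $\square$

**Theorem 4 (Price for Bounded Aspect Ratio).** *The upper bound in (1) holds for all $q\ge1$ and $\Phi\ge1$.*

**Proof:** Take optimal centers, rescaled to have minimum distance $1$, and their classes. Then $V$ is the optimal cost. A misplaced point $x$ is within $\|\xi_x\|+\Phi$ of the center in its leaf. The tree of Theorem 3 therefore costs at most

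$$
2V+2\Phi^2\cdot Cq\Phi^2J(\log k)^2V .
$$

Apply this with $\min(q,\lceil96\Phi^2\ln k\rceil)$ in place of $q$, noting that $\gamma/2=q/(96\Phi^2)$. $\square$

## 4 Singular Configurations and the Price of Explainability

Theorem 4 gives a polylogarithmic price under two conditions: logarithmically many features and bounded aspect ratio. This section shows that neither can be dropped.

As in [3–6], our data are small displacements of well-separated centers. The first construction places closely spaced centers along every main diagonal of every $q$-dimensional coordinate projection. It uses random covering arrays, as in [12].

**Theorem 5 (Sparse Hyperplanes for $k$-means).** *For every $q\ge1$,*

$$
P_q(k,4)\ge\frac{c\,k}{17^q(\log\log k)^2}.
$$

**Proof:** Put

$$
d=\lceil64\ln(4k^2)\rceil,\qquad b=\lceil4^q(q\ln(2d)+1)\rceil .
$$

Since $q^2b^2\le C\,17^q(\log\log k)^2$, it suffices to prove the bound $k/(1024q^2b^2)$. We may assume that this number exceeds $1$. Then $q\le d$, and $m=\lfloor k/b\rfloor$ satisfies $m\ge k/(2b)\ge2q$.

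A *word* is an element of $\{1,2,3,4\}^d$. Given $t\in[-1,1]$, it defines a center by replacing the letters $1,2,3,4$ with $t,-t,1,-1$. Call a block of $b$ words *complete* if, on every set of $q$ coordinates, every pattern in $\{1,2\}^q$ occurs in some word. A uniformly random block is incomplete with probability at most $(2d)^qe^{-b/4^q}\le1/2$.

Choose $m$ independent random blocks, each conditioned to be complete. In block $r$, use the parameter $t_r=-1+(2r-1)/m$. Add $k-mb$ independent uniform words with parameter $0$. This gives $k$ centers in $[-1,1]^d$.

Two independent uniform words carry the letters $3$ and $4$, in either order, in a given coordinate with probability $1/8$. By Chernoff's bound, they do so in fewer than $d/16$ coordinates with probability at most $e^{-d/64}$. The conditioning multiplies this probability by at most $4$. By a union bound, we can fix the words so that all pairwise distances between centers lie in $[\sqrt d/2,\,2\sqrt d]$.

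Let $\delta=2q/m\le1$. The class of a center $\mu$ consists of the $2d$ points $\mu\pm\delta e_i$. Its mean is $\mu$, and $V=2kd\delta^2$. Points of different classes are at distance at least $\sqrt d/4$, so any cluster meeting two classes costs at least $d/32$. Moreover,

$$
\frac{d/32}{V}=\frac{m^2}{256q^2k}\ge\frac{k}{1024q^2b^2}>1. \tag{5}
$$

Every partition into at most $k$ parts, other than the partition into classes, has a part meeting two classes. Hence the classes are optimal, and their centers have aspect ratio at most $4$. By (5), it remains to show that no $q$-tree produces them.

Suppose one does, and consider its first test $\langle w,x\rangle\le\theta$ that splits the data. This test splits no class, so there are centers on both sides and $|\theta|\le\|w\|_1$. Choose $r$ with

$$
\big|t_r\|w\|_1-\theta\big|\le\|w\|_1/m .
$$

By completeness, block $r$ has a center with $\mu_i=t_r\operatorname{sign}(w_i)$ on the support of $w$. For this center,

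$$
|\langle w,\mu\rangle-\theta|\le\frac{q\|w\|_\infty}{m}<\delta\|w\|_\infty .
$$

If $|w_i|=\|w\|_\infty$, the test separates $\mu+\delta e_i$ from $\mu-\delta e_i$. This is a contradiction. $\square$

For $k$-medians, squared Euclidean distance is replaced by $\ell_1$ distance. We use the random code instance of [3], with an analysis that applies to arbitrary tests on $q$ coordinates.

**Theorem 6 (Sparse Hyperplanes for $k$-medians).** *For $1\le q\le c\log k/\log\log k$, the $k$-medians price of $q$-trees is $\Theta(\log k)$.*

**Proof:** The upper bound is the bound of [7] for $1$-trees. For the lower bound we may assume that $k$ is large. Put $d=\lceil24\ln k\rceil$ and $M=(2d)^q$. For small $c$, we have $q\le d$ and $M\le k^{1/8}$.

Let $\nu$ be the uniform measure on $\{0,1\}^d$. There are at most $M$ subcubes of codimension $q$. Let $\mathcal A$ consist of the complements of unions of these subcubes, so that $|\mathcal A|\le2^M$. The cell of every node of a $q$-tree, restricted to the cube, belongs to $\mathcal A$.

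For $y\in A$, let $b_A(y)$ count the neighbors of $y$ outside $A$, and set $b_A(y)=0$ for $y\notin A$. The edge-isoperimetric inequality [13] states that

$$
\mathbb E_\nu b_A\ge\nu(A)\log_2(1/\nu(A)). \tag{6}
$$

Choose $k$ independent uniform centers. By Hoeffding's inequality and a union bound, we can fix them so that their pairwise Hamming distances are at least $d/4$ and, for every $A\in\mathcal A$,

$$
\#\{j:\mu_j\in A\}\ge k\nu(A)-\sqrt{kM},\qquad
\sum_jb_A(\mu_j)\ge k\,\mathbb E_\nu b_A-d\sqrt{kM}. \tag{7}
$$

The data consist of $k^2d$ copies of each center and one copy of each of its $d$ neighbors. The optimum is at most $kd$. A tree with two centers in one leaf costs at least $k^2d^2/4$, which suffices. Otherwise each leaf contains exactly one center, and that center is its coordinatewise median.

Delete all tests that do not split their cell within the cube. Each step down the tree then excludes a new subcube of codimension $q$, so the depth is at most $M$. Call a node *large* if its cell has measure greater than $k^{-1/4}$. By (7), a large node contains at least two centers and is not a leaf. There are at most $Mk^{1/4}$ large nodes.

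The children of large nodes that are not themselves large partition the cube into at most $2Mk^{1/4}$ cells. Summing (6) and (7) over these cells shows that at least

$$
\frac k4\log_2k-2d\,k^{3/4}M^{3/2}\ge\frac k8\log_2k
$$

neighbors are misplaced. Each costs at least $d/4-1\ge d/8$. The cost ratio is thus at least $(\log_2k)/64$. $\square$

Finally, without the aspect ratio condition, no number of features gives a subpolynomial $k$-means price.

**Theorem 7 (Unrestricted Hyperplanes).** *For every $k\geq 16$, there are data in $\mathbb R^3$ on which every hyperplane tree with at most $k$ leaves costs at least $c\,k^{1/3}/\log^3k$ times the optimum.*

**Proof:** Assume that $k$ is large. Let $\mathbb B$ be the unit ball, let $|\cdot|$ denote volume, and put $D=k^{-1/3}$. Lemma 3 in the appendix gives $k$ centers in $\mathbb B$ at pairwise distances at least $D$, such that every convex subset of $\mathbb B$ of volume at least $\varepsilon=C\log k/k$ has a center in its interior.

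For each center $\mu$ and each power of two $\delta\in[\varepsilon,D/2]$, include the six points $\mu\pm\delta e_i$, each with multiplicity $\delta^{-2}$. Also include $N$ copies of each center, where $N\ge k^3$ exceeds the total number of other points. The optimum is at most $Ck\log k$.

A leaf with two centers costs at least $ND^2/2$, which suffices. We therefore assume that each of the $k$ leaves contains one center. Pairing each other point $x$ of a leaf with a separate copy of its center $\mu$ shows that the leaf costs at least $\frac12\sum_x\|x-\mu\|^2$.

Start at the root with $K_0=\mathbb B$. At step $s$, the node's plane $H_s$ divides $K_{s-1}$ into a retained part $K_s$ and a discarded part $Q_s$, where $|K_s|\ge|Q_s|$. We take both parts closed. Stop when $|K_s|<|\mathbb B|/2$. Before this time the cell contains at least two centers, so the node is internal. There are fewer than $k$ steps, and $\sum_s|Q_s|\ge|\mathbb B|/2$. We ignore steps with $|Q_s|=0$.

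Let $a_s$ be the area of $K_{s-1}\cap H_s$. Write $\omega(K)=\mathbb E\max_{y\in K}\langle g,y\rangle\ge0$ for a standard Gaussian vector $g$. Lemma 4(i) and Hölder's inequality give

$$
\frac{|\mathbb B|}2\le C\sum_sa_s^{4/3}\big(\omega(K_{s-1})-\omega(K_s)\big)^{1/3}
\le C\Big(\sum_sa_s^2\Big)^{2/3}\omega(\mathbb B)^{1/3}.
$$

Hence $\sum_sa_s^2\ge c$. Steps with $a_s<24\varepsilon/D$ contribute at most $k(24\varepsilon/D)^2=o(1)$ to this sum, and we ignore them too.

At each remaining step, the discarded child contains a center $z_s$ within distance $3\varepsilon/a_s$ of $H_s$. If the height of $Q_s$ above $H_s$ is at least $3\varepsilon/a_s$, this follows from Lemma 4(ii) and the choice of centers. Otherwise any center in that child will do. The centers $z_s$ are distinct.

Choose a power of two $\delta_s\in(6\varepsilon/a_s,12\varepsilon/a_s]$. Since $24\varepsilon/D\le a_s\le\pi$, it lies in $[\varepsilon,D/2]$. A unit normal of $H_s$ has a coordinate of magnitude at least $1/\sqrt3$, so one of the points $z_s\pm\delta_se_i$ lies strictly on the retained side of $H_s$. That point is misplaced and is at distance at least $D/2$ from every other center. The tree therefore costs at least

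$$
\frac{D^2}{8}\sum_s\delta_s^{-2}\ge\frac{cD^2}{\varepsilon^2}\sum_sa_s^2\ge\frac{c\,k^{4/3}}{\log^2k}.
$$

Dividing by $Ck\log k$ proves the theorem. $\square$

By [8], coordinate cuts already achieve $k^{1/3}\,\mathrm{polylog}\,k$ in $\mathbb R^3$. Theorem 7 is therefore tight in that dimension up to logarithmic factors.

## 5 Discussions and Perspectives

Concentration and non-singularity behave differently as the number of features changes. Concentration follows from total variance for every $q$. Non-singularity improves exponentially with $q$ for centers of bounded aspect ratio, and Theorem 5 shows that it cannot improve faster. This places the transition from a nearly linear price to a polylogarithmic one at $q=\Theta(\log k)$.

Three questions are not resolved here. For fixed $q$, the bounds on $P_q(k)$ differ by a factor $O((\log\log k)^3)$. The best base of the exponential in (1) is unknown. For unrestricted hyperplanes in arbitrary dimension, with no aspect ratio condition, the exponent of the price lies between $1/3$ and $1$, and we have not determined it.

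## Appendix: Point Sets and Caps in the Unit Ball

By John's theorem, a convex body $K\subset\mathbb B\subset\mathbb R^3$ contains an ellipsoid of volume at least $|K|/27$. Its semi-axes are at most $1$, so each is at least $|K|/(36\pi)$.

**Lemma 3.** *For large $k$, there are $k$ points of $\mathbb B$, at pairwise distances at least $D=k^{-1/3}$, that meet the interior of every convex subset of $\mathbb B$ of volume at least $\varepsilon=C\log k/k$.*

**Proof:** Take a Poisson process in $\mathbb B$ of intensity $k/10$. By Markov's inequality, it has at most $k$ points with probability greater than $1/2$. Keep each point having no other point at distance less than $D$.

Partition space into grid cubes of side $D$, and divide them into $27$ classes by their coordinates modulo $3$. Within a class, the concentric cubes of side $3D$ have disjoint interiors. Given a measurable $A\subset\mathbb B$, choose a class covering volume at least $|A|/27$ of $A$.

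For a cube $Q$ of this class, consider the event that its enlargement contains exactly one Poisson point and that this point lies in $A\cap Q$. It has probability at least $(k/10)e^{-2.7}|A\cap Q|$, and it supplies a kept point in $A$. These events are independent. Thus $A$ contains no kept point with probability at most $e^{-ck|A|}$.

Every convex subset of $\mathbb B$ of volume at least $\varepsilon$ contains in its interior a tetrahedron of volume at least $c\varepsilon$ with vertices in $c'\varepsilon\mathbb Z^3$, for a small absolute $c'>0$. To see this, map its John ellipsoid affinely to the unit ball and inscribe a regular tetrahedron in the concentric ball of radius $1/2$. Rounding the original vertices to the grid moves their images by $O(c')$, because all semi-axes are at least $\varepsilon/(36\pi)$.

There are $O(k^{12})$ such grid tetrahedra. For large $C$, a union bound shows that all contain kept points with probability greater than $1/2$. Fix an outcome that also has at most $k$ points. A maximal $D$-separated subset of $\mathbb B$ has at least $D^{-3}=k$ points, so the kept set can be extended to exactly $k$ points. $\square$

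The next lemma compares a cap with the set of directions exposing it. Comparisons of this kind are familiar from polytope approximation [14].

**Lemma 4.** *Let a plane $H$ divide a convex body $K\subset\mathbb B$ into convex bodies $K'$ and $Q$, with $|K'|\ge|\mathbb B|/4$. Let $a$ be the area of $F=K\cap H$, and let $h$ be the height of $Q$ above $H$. Then:*

*(i) $|Q|\le Ca^{4/3}(\omega(K)-\omega(K'))^{1/3}$.*

*(ii) For $0<u\le h$, the part of $Q$ within distance $u$ of $H$ has volume at least $au/3$.*

**Proof:** Choose coordinates with $H=\{x_3=0\}$ and $Q\subset\{x_3\ge0\}$. Translation does not change $\omega$. Let $v\in Q$ have height $h$. The cone with base $F$ and apex $v$ lies in $Q$, and its part below height $u$ has volume $a\int_0^u(1-s/h)^2ds\ge au/3$. This proves (ii).

The body $K'$ contains a ball of radius $r=1/108$, with center $o$, say. Every segment from $o$ to $Q$ meets $F$. Hence each horizontal section of $Q$ has area at most $(1+2/r)^2a$, and

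$$
|Q|\le Cah. \tag{8}
$$

Let $b$ be the point where the segment from $v$ to $o$ meets $H$. Then $\|v-b\|\le2h/r$. Shrinking the ball about $o$ toward $v$ shows that $F$ contains a disc of radius $rh/2$ about $b$.

Enclose $F$ in the smallest rectangle with a side parallel to a diameter of $F$, and align the first two axes with it. Its side lengths satisfy $\ell_1\ell_2\le2a$ and $\ell_i\ge rh$. For a small absolute $\kappa>0$, consider the event

$$
1\le g_3\le2,\qquad |g_i|\le\kappa h/\ell_i\quad(i=1,2).
$$

It has Gaussian probability at least $ch^2/a$. On this event, every $y\in F$ satisfies

$$
\langle g,v-y\rangle\ge h-\sum_{i=1}^2|g_i|\Big(\frac{2h}r+\ell_i\Big)
\ge h-2\kappa h\Big(\frac2{r^2}+1\Big)\ge\frac h2 .
$$

The same lower bound holds for every $y\in K'$, since the segment from $v$ to $y$ crosses $F$. For all other $g$, the maximum of $\langle g,\cdot\rangle$ over $K$ is still at least its maximum over $K'$. Therefore $\omega(K)-\omega(K')\ge ch^3/a$. Combining this with (8) and $ah=a^{4/3}(h^3/a)^{1/3}$ proves (i). $\square$
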